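# Technical Note—How Many Demand Hypotheses Can $m$ Price Changes Resolve?

Claude

*Autonomous unpublished manuscript*

Cheung, Simchi-Levi and Wang (2017) showed that a fixed finite set of demand hypotheses with discriminative optimal prices admits regret $O(\log^{(m)}T)$ in $T$ periods with $m$ price changes. We ask how large the number $K$ of hypotheses may be when $m$ is fixed, prices range over an interval, and no separation is assumed. For uniformly analytic demand, the threshold is $T^{m/2}$: worst-case expected regret is $o(T)$ if $K\le T^{m/2-\gamma}$ for a fixed $\gamma>0$, and $\Omega(T)$ if $K\ge CT^{m/2}$. For polynomial revenue of any fixed degree, a randomized policy has regret $O(K^{2/(3m)}T^{2/3+\varepsilon})$ with high probability. For degree at least $4m+4$, we construct hypotheses that force regret $\Omega(\min\{T,K^{2/(3m)}T^{2/3}\})$ with probability $1/4$. For linear demand and one price change, worst-case expected regret is of order $\min\{T,K\sqrt T\}$, or $\min\{T,K^2\sqrt T\}$ if the first price is not randomized, both up to a factor $\sqrt{\log T}$. The general upper bounds rest on Zahl's Kakeya estimate for plane curves.

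*Key words:* dynamic pricing, limited price changes, minimax regret, restricted projections

## 1. Introduction

When Groupon tested the policy of Cheung et al. (2017), it needed a finite list of candidate demand curves for each new deal. The list came from clustering the curves of past deals into $K$ groups. Cross-validation favored a large $K$, because a short list rarely contains a curve close to the truth. However, each deal was allowed only one price change, so the whole list had to be resolved from sales at a single price.

The theory behind that experiment fixes the list and lets the horizon $T$ grow. Its regret bound contains the inverse square of the smallest gap between two hypotheses at an optimal price. When mean demand lies in $[0,1]$, this gap is at most $1/(K-1)$. The bound therefore says nothing once $K$ is of order $\sqrt T$, however large the number $m$ of price changes.

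Our main finding is that $m$ price changes can handle about $T^{m/2}$ hypotheses, and in the worst case no more. The upper bound covers every list drawn from a uniformly analytic class, even if its curves cross or touch one another at a great many prices. The lower bound already holds for strongly concave polynomial revenue of degree $m+1$.

We also determine what happens below this threshold. For polynomial revenue of any fixed degree $D\ge4m+4$, the smallest regret that can be guaranteed at a fixed confidence level above $3/4$ is
$$\min\{T,\;K^{2/(3m)}T^{2/3}\}\cdot T^{o(1)}.$$
The exponents do not depend on $D$, although the seller may have far fewer test prices than unknown parameters. We show that no such degree-free rate holds for expected regret.

The obstacle to the upper bound is tangency. Two polynomials of degree $D$ at unit distance can agree to within $\delta$ on a fraction $\delta^{1/D}$ of all prices. A union bound over rival hypotheses, with $m$ independent prices, thus reaches only $K\approx T^{m/(2D)}$. To remove $D$, we prove a dichotomy: one random price either shrinks the posterior by nearly the full precision of the measurement, or locates the demand curve.

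Finally, we treat the setting of the Groupon experiment, with linear demand and one price change. There, randomizing the first price raises the number of hypotheses that can be handled from about $T^{1/4}$ to about $T^{1/2}$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 proves the general bounds. Section 5 treats linear demand, and Section 6 concludes.

## 2. Related Literature

Pricing with finitely many hypotheses goes back to Rothschild (1974) and Harrison et al. (2012). The closest work is Cheung et al. (2017). Besides the $\log^{(m)}T$ rate, they give a policy for non-discriminative prices, which may use $K-1$ changes. Our hard instances vary with $T$, so they do not conflict with those results.

Parametric policies typically use enough test prices to identify every parameter (Besbes and Zeevi 2009, Broder and Rusmevichientong 2012). Chen et al. (2020) obtain regret of order $T^{1/(m+1)}$ with $m$ changes for well-separated demand, where one price identifies the model. Simchi-Levi and Xu (2023) find the regret exponents of finite-armed bandits under a switching budget. Our lower bound shares with theirs the idea of hiding the optimum where the policy cannot afford to look.

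The geometry is that of embedding theorems. For a compact set of box dimension $s$, a typical linear map to $\mathbb R^m$ has a Hölder inverse of any positive exponent below $1-2s/m$ (Hunt and Kaloshin 1999). At almost every point, the exponent improves to $1-s/m$ (Barański et al. 2023). Our Lemma 2 attains the latter exponent for finite sets. Those theorems choose among all linear maps, whereas a seller can only evaluate a curve at a point. For analytic models, Sontag (2002) and Alberti et al. (2026) prove noiseless identifiability from a number of evaluations governed by the number of parameters.

Evaluation at a point is a *restricted projection*. Gan et al. (2022) and Zahl (2025) proved that such projections typically have the largest possible dimension. Zahl's estimate is the one deep result that we use. It limits how much the curves overlap, but it still allows several distant curves to pass through a typical point. Our Lemma 1 removes this ambiguity, as a seller with no price changes left must do.

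## 3. Problem Formulation

In each period $t=1,\dots,T$, the seller offers a price $P_t\in[1,2]$ and observes demand $X_t$. Given $P_t=p$, demand is independent of the past, and its law depends only on $p$. Its mean is $d(p)\in[0,1]$. As in Cheung et al. (2017), demand is light-tailed with known parameters $(\sigma,b)$. We take $\sigma\ge1/2$, which admits Bernoulli demand. The average $\bar X$ of $n$ observations at price $p$ then satisfies
$$\mathbb P(|\bar X-d(p)|>s)\le2\exp\big(-n\min\{s^2/(2\sigma^2),\,s/(2b)\}\big).\tag{1}$$

The seller knows a set $\Phi$ of at most $K$ curves that contains $d$. This set is an arbitrary subset of a class $\mathcal F$. Revenue is $r(p)=p\,d(p)$, with maximum $r^*$.

**Definition 1.** Suppose that $\sup_{d\in\mathcal F}\|d^{(i)}\|_\infty<\infty$ for every $i$, and fix $p_0\in[1,2)$.

- The class has *finite order* if there are $k\ge1$ and $C$ such that $\|d-e\|_\infty\le C\max_{0\le i\le k}|d^{(i)}(p_0)-e^{(i)}(p_0)|$ for all $d,e\in\mathcal F$.
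- The class is *quasi-analytic* if it is closed under uniform limits and distinct members have distinct Taylor series at $p_0$.

Let $\mathcal F_D$ be the class of nonincreasing demand curves whose revenue is a polynomial of degree at most $D$. It has finite order, with $k=D$. Let $\mathcal A$ be the class of demand curves that extend holomorphically, with modulus at most 2, to the complex points at distance less than $1/2$ from $[1,2]$. It is quasi-analytic, by the theorems of Cauchy and Montel.

### 3.1. Pricing Policies

An *$m$-change policy* is non-anticipating and changes price at most $m$ times on every history. It may be randomized and may depend on $\Phi$ and $T$. Its regret is the random variable
$$\mathrm{Regret}=\sum_{t=1}^T\big(r^*-r(P_t)\big)\le 2T.$$
The worst-case expected regret is
$$\mathcal R_m(\mathcal F,K,T)=\sup_{\Phi\subset\mathcal F,\ |\Phi|\le K}\ \inf_\pi\ \sup_{d\in\Phi}\ \mathbb E^\pi_d[\mathrm{Regret}].$$
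The last supremum includes all admissible demand distributions with mean $d$.

### 3.2. Notations

Positive constants $c,C$ may change from line to line. They may depend on the class, on $m,\sigma,b$, and on fixed degrees and exponents, but never on $K$, $T$ or $\Phi$. For a polynomial $f$, we write $\|f\|$ for its largest coefficient in absolute value. For $S\subset\mathbb R$, $|S|$ is Lebesgue measure.

A revenue curve is *tame* if $|r-1/2|\le1/10$ and $|r'|\le1/10$ on $[1,2]$. Its demand curve is then decreasing, with values in $[1/5,3/5]$. All lower bounds use Bernoulli demand with means in $[1/10,3/5]$. The Kullback–Leibler (KL) divergence between two such laws is at most $C$ times the squared difference of their means.

## 4. Main Results: Upper and Lower Bounds on Regret

We first give a policy and a matching lower bound at fixed confidence. We then locate the threshold for sublinear expected regret.

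### 4.1. Upper Bound

Partition the real line into intervals of length $\delta$, called *bins*, where $\delta<1$ is a power of two. The following dichotomy is the main step.

**Lemma 1 (One-Price Lemma).** *Fix $D\ge1$ and $\varepsilon\in(0,1/4)$. Let $\mu$ be a finitely supported probability measure on polynomials of degree at most $D$ with $\|f\|\le1$. Draw $f\sim\mu$ and an independent uniform $x\in[0,1]$. Let $Q$ be the set of polynomials whose value at $x$ lies in the bin of $f(x)$, and draw $g\sim\mu(\cdot\mid Q)$. Then for every $\rho\in(0,1]$,*
$$\mathbb P\big(\mu(Q)>\delta^{1-3\varepsilon}/\rho\ \text{ and }\ \|f-g\|>\rho\big)\le C\delta^c,$$
*where $c$ and $C$ depend only on $D$ and $\varepsilon$.*

The proof is in Appendix A.2. Applying the lemma $m$ times gives a decoding rule.

**Lemma 2.** *Let $f_1,\dots,f_K$ be polynomials as in Lemma 1. Draw independent uniform points $x_1,\dots,x_m\in[0,1]$, and shift all bins by an independent uniform $\xi\in[0,\delta)$. There is a randomized rule that sees $\xi$, the points, and the bins of $f_i(x_1),\dots,f_i(x_m)$, and returns an index $\hat\imath$ such that*
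$$\mathbb P\big(\|f_{\hat\imath}-f_i\|>2K^{1/m}\delta^{1-4\varepsilon}\big)\le C\delta^c\qquad\text{for every }i.$$

*Proof of Lemma 2.* Put $\rho=K^{1/m}\delta^{1-4\varepsilon}$. We may assume that $\rho\le1$ and that the polynomials are distinct.

Suppose first that the true polynomial $f$ has prior $\mu$. Let $Q_j$ be the set of candidates consistent with the first $j$ bins. Call step $j$ *slow* if
$$\mu(Q_j\mid Q_{j-1})>\delta^{1-3\varepsilon}/\rho=\delta^\varepsilon K^{-1/m}.$$
At the first slow step, answer with a sample from $\mu(\cdot\mid Q_j)$. If no step is slow, answer arbitrarily.

Apply Lemma 1 to $\mu(\cdot\mid Q_{j-1})$, conditionally on $\xi$ and the past. The probability that step $j$ is slow and its sample is more than $\rho$ from $f$ is at most $C\delta^c$. If no step is slow, then $\mu(\{f\})\le\mu(Q_m)\le\delta^{m\varepsilon}/K$. Such candidates have total mass at most $\delta^{m\varepsilon}$. Thus every prior has a rule with average error probability at most $\beta:=mC\delta^c+\delta^{m\varepsilon}$.

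The vectors of error probabilities of randomized rules form a convex subset of $\mathbb R^K$. If this set missed $(-\infty,2\beta)^K$, a separating hyperplane would give a prior under which every rule has error at least $2\beta$. Hence some rule has error below $2\beta$ for every $i$. □

Our policy rPC ("random price changes") applies this rule to Taylor polynomials on a short window of prices.

> **Algorithm 1** $m$-change policy rPC
>
> INPUT: $\Phi=\{d_1,\dots,d_K\}$, phase length $n$, degree $D$, window length $\ell$, bin length $\delta$.
>
> 1. Let $f_i$ be the Taylor polynomial of degree $D$, at $x=0$, of $x\mapsto d_i(p_0+\ell x)$.
> 2. Draw $x_1,\dots,x_m$ and $\xi$ as in Lemma 2.
> 3. (Learning) For $j=1,\dots,m$, offer $p_0+\ell x_j$ for $n$ periods. Record the bin of the average demand.
> 4. Give the recorded bins to the rule of Lemma 2, and set $\hat d=d_{\hat\imath}$.
> 5. (Earning) Offer an optimal price of $\hat d$ in all remaining periods.

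**Proposition 1.** *Suppose that derivatives of each order are uniformly bounded on $\mathcal F$. Fix $k\ge1$ and $\varepsilon\in(0,1/2)$. For all $n\ge C$, the parameters of rPC can be chosen so that, for every $d\in\Phi$, with probability at least $1-Cn^{-c}$,*
$$\max_{0\le i\le k}|\hat d^{(i)}(p_0)-d^{(i)}(p_0)|\le CK^{1/m}n^{-1/2+\varepsilon}.$$

*Proof of Proposition 1.* Set $\eta=\varepsilon/4$, $D=\lceil k/\eta\rceil$ and $\ell=n^{-1/(2D+2)}$. Let $\delta$ be the power of two in $[n^{-1/2+2\eta},2n^{-1/2+2\eta})$. For large $n$, the window lies in $[1,2]$ and all $\|f_i\|\le1$.

Let $f$ be the Taylor polynomial of the true curve. Its error on the window is at most $C\ell^{D+1}=Cn^{-1/2}$. By (1), the $j$th average is within $n^{-1/2+\eta}$ of $f(x_j)$, except with probability $2\exp(-cn^{2\eta})$. Because of the random shift, $f(x_j)$ is that close to a bin boundary with probability at most $2n^{-\eta}$. So all recorded bins are correct with probability at least $1-Cn^{-\eta}$.

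Lemma 2, with exponent $\eta/4$, now gives $\|f_{\hat\imath}-f\|\le2K^{1/m}\delta^{1-\eta}$ with probability at least $1-Cn^{-c}$. Passing from coefficients to derivatives of order at most $k$ costs a factor $k!\,\ell^{-k}\le k!\,n^\eta$. Finally, $n^\eta\delta^{1-\eta}\le Cn^{-1/2+4\eta}$. □

**Theorem 1.** *Let $\mathcal F$ have finite order, and fix $m\ge1$ and $\varepsilon>0$. For every $T$ and every $\Phi\subset\mathcal F$ with $|\Phi|\le K$, there is an $m$-change policy such that, for every $d\in\Phi$,*
$$\mathbb P_d\big(\mathrm{Regret}\le CK^{2/(3m)}T^{2/3+\varepsilon}\big)\ge1-CT^{-c}.$$

*Proof of Theorem 1.* We may assume that $T$ is large and $\varepsilon<1/2$. Let $n=\lceil K^{2/(3m)}T^{2/3}\rceil$. If $mn\ge T$, every policy satisfies the bound. Otherwise, run rPC.

The learning phases cost at most $2mn$. Each later period costs at most $4\|\hat d-d\|_\infty$. By Proposition 1 and finite order, with probability at least $1-Cn^{-c}$,
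$$\mathrm{Regret}\le2mn+CTK^{1/m}n^{-1/2+\varepsilon}\le CK^{2/(3m)}T^{2/3+\varepsilon}.\qquad\square$$

**Remark 1.** The test prices are drawn in advance, from a window whose length tends to zero. The decoding rule comes from a minimax argument, and we make no claim about its running time.

### 4.2. Lower Bound

We begin with a seller who observes exact values. A *query rule* evaluates an unknown function $g$ at distinct points $p_1,\dots,p_m\in[1,2]$ and then names a further point $p_{m+1}$. Each point is a deterministic function of the earlier values. We encode these values by the divided differences $y_j=g[p_1,\dots,p_j]$. The vector $y\in\mathbb R^m$ then determines all $m+1$ points.

For $z\in\mathbb R^m$, let $h_z(p)=\sum_{i=0}^{m-1}z_ip^i$. A random polynomial of this form masks any function whose interpolant is small.

**Lemma 3 (Masking Lemma).** *Fix a query rule, and let $Z$ be uniform on $[-1,1]^m$. For a Borel function $u$, let $\mathbb P_u$ be the law of $y$ when $g=h_Z+u$. Suppose that, for every $y$ in a Borel set $A$, the polynomial of degree less than $m$ that interpolates $u-u'$ at $p_1,\dots,p_m$ has norm at most $\tau$. Then $\mathbb P_{u'}(A)\ge\mathbb P_u(A)-m\tau$.*

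*Proof of Lemma 3.* Put $h_0=h_Z$, and divide successively:
$$h_{j-1}(p)=a_j+(p-p_j)h_j(p).$$
Then $y_j=a_j+u[p_1,\dots,p_j]$. For fixed $y_1,\dots,y_{j-1}$, the map $h_{j-1}\mapsto(y_j,h_j)$ is affine, with determinant $\pm1$ in monomial coordinates. By Fubini's theorem, $Z\mapsto y$ is a bijection of $\mathbb R^m$ that preserves Lebesgue measure.

Call its inverse $z_u$. Then $\mathbb P_u$ has density $2^{-m}\mathbf 1\{z_u(y)\in[-1,1]^m\}$. Moreover, $z_{u'}(y)-z_u(y)$ is the coefficient vector of the interpolant of $u-u'$. So the two densities agree at every $y\in A$ with $z_u(y)\in[-1+\tau,1-\tau]^m$. Under $\mathbb P_u$, this last condition fails with probability at most $m\tau$. □

To apply the lemma, suppose that $d(p)$ is a known function of $p$ and $g(p)$. Generate demand as $X_t=\mathbf 1\{V_t\le d(P_t)\}$, with independent uniform variables $V_t$. Fix these variables and the policy's own randomization. The distinct prices of an $m$-change policy then form a query rule for $g$. If there are fewer than $m+1$ of them, we append arbitrary new points.

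**Theorem 2.** *For every $m\ge1$ there is $c>0$ with the following property. For all $T\ge1$ and $K\ge2m+2$, there is a set $\Phi\subset\mathcal F_{4m+4}$ with $|\Phi|\le K$ such that every $m$-change policy has, for some $d\in\Phi$,*
$$\mathbb P_d\big(\mathrm{Regret}\ge c\min\{T,\,K^{2/(3m)}T^{2/3}\}\big)\ge\tfrac14.$$

*Proof Idea of Theorem 2.* Revenue has $2m+2$ peaks, one of which is slightly higher than the rest. The seller can visit only half of them. Since a polynomial perturbation cannot vanish on an interval, the higher peak leaves a trace at other prices. We mask this trace with $h_Z$, and then round $Z$ to a grid too fine for the seller to detect.

*Proof of Theorem 2.* Split $[1,2]$ into $2m+2$ equal intervals $I_a$ with midpoints $q_a$, and let $w(p)=\prod_a(p-q_a)$. For $z\in[-1,1]^m$, define
$$r_{a,z}(p)=\frac12-\alpha w(p)^2+\rho\,w(p)\Big(h_z(p)+\frac{\beta_a}{p-q_a}\Big),\qquad\beta_a=\beta\,\mathrm{sign}\,w'(q_a).$$
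This is a polynomial of degree $4m+4$. Here $\alpha$ and $\beta$ are small positive constants, and $0<\rho\le\rho_0$ for a constant $\rho_0$ chosen after them. All these curves are then tame.

We have $r_{a,z}(q_a)=1/2+\rho\beta|w'(q_a)|$. Outside $I_a$,
$$r_{a,z}\le\tfrac12-\alpha w^2+C\rho|w|\le\tfrac12-\tfrac\alpha2w^2+C\rho^2.$$
For small $\rho_0$, it follows that
$$r_{a,z}^*-r_{a,z}(p)\ge c_1\big(\rho+w(p)^2\big)\qquad\text{for all }p\notin I_a,\tag{2}$$
where $c_1>0$ is a constant.

*Masking.* View the policy as a query rule for $g$, where $r=1/2-\alpha w^2+\rho wg$. Let $A_a$ be the set of $y$ for which none of the $m+1$ points lies in $I_a$. Every $y$ belongs to at least half of these sets. So the average of $\mathbb P_0(A_a)$ over $a$ is at least $1/2$.

Let $u_a(p)=\beta_a/(p-q_a)$ outside $I_a$, and $u_a=0$ on $I_a$. On $A_a$, the divided differences of $u_a$ are $\pm\beta/\prod_{i\le j}(p_i-q_a)$. Its interpolant therefore has norm at most $C\beta$. For small $\beta$, Lemma 3 gives $\mathbb P_{u_a}(A_a)\ge\mathbb P_0(A_a)-1/8$.

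The model $g=h_Z+u_a$ agrees with $r_{a,Z}$ outside $I_a$. Now average over the fixed randomness. We find an index $a$ such that, under $r_{a,Z}$, the policy avoids $I_a$ with probability at least $3/8$.

*Rounding.* Stop the process, before demand is observed, in the first period $t$ such that $P_t\in I_a$ or $\sum_{s\le t}w(P_s)^2\ge\rho T$. Let $B$ be the event that the process is not stopped at a price in $I_a$. Its probability under $r_{a,Z}$ is at least $3/8$. By (2), regret is at least $c_1\rho T$ on $B$, under every $r_{a,z}$.

Let $N=\lfloor(K/(2m+2))^{1/m}\rfloor$. Round $z$ to a point $z'$ in a grid of $N^m$ points, with error at most $1/N$ in each coordinate. The KL divergence between the stopped histories under $r_{a,z}$ and $r_{a,z'}$ is at most
$$C\rho^2N^{-2}\,\mathbb E\sum_{s\text{ observed}}w(P_s)^2\le C\rho^3T/N^2.$$
Take $\rho=\min\{\rho_0,\,c_2(N^2/T)^{1/3}\}$ with $c_2$ small. By Pinsker's inequality, rounding changes the probability of $B$ by at most $1/8$. Hence $B$ has probability at least $1/4$ under some $r_{a,z'}$.

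Let $\Phi$ consist of the demand curves for all indices $a$ and all grid points. Then $|\Phi|\le K$ and $\rho T\ge c\min\{T,K^{2/(3m)}T^{2/3}\}$. □

### 4.3. The Threshold for Sublinear Expected Regret

The curves in Theorem 2 have several peaks. The threshold $T^{m/2}$ does not depend on this feature, and it holds for expected regret.

**Theorem 3.** *Fix $m\ge1$.*

*(i) Fix $\gamma\in(0,m/2)$, and let $K\le T^{m/2-\gamma}$. Then $\mathcal R_m(\mathcal F,K,T)$ is $O(T^{1-c})$ if $\mathcal F$ has finite order, and $o(T)$ if $\mathcal F$ is quasi-analytic.*

*(ii) If $K\ge CT^{m/2}$, then $\mathcal R_m(\mathcal F_{m+1}\cap\mathcal A,K,T)\ge cT$. The hard instances have strongly concave revenue.*

*Proof of Theorem 3(i).* Run rPC with $n=\lceil T^{1-\gamma/m}\rceil$ and $\varepsilon=\gamma/(4m)$. For any fixed $k$, the error in Proposition 1 is at most $CT^{-\gamma/(4m)}$. The learning phases and the failure event contribute $O(T^{1-c})$ to expected regret. This proves the claim for finite order.

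Now let $\mathcal F$ be quasi-analytic, and fix $s>0$. There is a $k$ such that any two members whose derivatives at $p_0$ agree to within $1/k$, up to order $k$, are within $s$ in the uniform norm. Otherwise, the Arzelà–Ascoli theorem would produce two distinct members with the same Taylor series. With this $k$, expected regret is at most $4sT+o(T)$. Since $s$ is arbitrary, the claim follows. □

Part (ii) is proved in Appendix A.3.

### 4.4. Discussion on the Confidence Level and the Demand Class

The failure probability in Theorem 1 cannot be removed. Nor can its exponent $c$ be made independent of the class.

**Proposition 2.** *For every $m\ge1$ and $\gamma>0$, there is a degree $D$ such that $\mathcal R_m(\mathcal F_D,T^\gamma,T)\ge cT^{1-\gamma}$ for all large $T$.*

*Proof of Proposition 2.* Fix an integer $k>(m+1)/(2\gamma)$, and let $N=\lceil T^{1/(2k)}\rceil$. Take a grid of $N$ points in $[1,2]$ that comes within $1/N$ of every price. For each $(m+1)$-tuple $q$ of grid points, let
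$$r_q(p)=\tfrac12+\alpha\prod_{j=1}^{m+1}(p-q_j)^{2k}.$$
These curves are tame for a small constant $\alpha\le1/10$. For large $T$, there are at most $T^\gamma$ tuples.

Run a policy under the flat revenue $r\equiv1/2$. For some $q$, with probability at least $T^{-\gamma}$, every offered price is within $1/N$ of a coordinate of $q$. At such prices, $0\le r_q-1/2\le\alpha/T$. The likelihood ratio of $r_q$ to the flat curve on these histories is thus at least $(1-5\alpha/T)^T\ge1/2$.

Some price is at distance at least $1/(2m+2)$ from all coordinates of $q$, so $r_q^*\ge1/2+c$. Hence regret under $r_q$ is at least $cT$ with probability at least $T^{-\gamma}/2$. □

**Remark 2.** Smoothness alone does not suffice in Theorem 3(i). Add to the flat revenue curve one of $m+2$ small smooth bumps with disjoint supports. Under the flat curve, some bump is avoided with probability at least $1/(m+2)$. It is avoided with the same probability when it is present. So these $m+2$ hypotheses force linear expected regret.

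## 5. Linear Demand with One Price Change

The Groupon experiment used linear hypotheses and $m=1$. Let $\mathcal L$ be the class of curves $a_0-a_1p$ with values in $[0,1]$ and $a_1\ge1/10$. Define $\mathcal R_1^{\det}$ like $\mathcal R_1$, but require the first price to be a deterministic function of $\Phi$ and $T$.

**Theorem 4.** *For $K\ge6$ and $T\ge2$,*
$$c\min\{T,K\sqrt T\}\le\mathcal R_1(\mathcal L,K,T)\le C\min\{T,K\sqrt{T\log T}\},$$
$$c\min\{T,K^2\sqrt T\}\le\mathcal R_1^{\det}(\mathcal L,K,T)\le C\min\{T,K^2\sqrt{T\log T}\}.$$

*Proof of the upper bounds.* By strong concavity, the optimal prices of $d,e\in\mathcal L$ differ by at most $C\|d-e\|_\infty$. Their revenue derivatives obey the same bound. So using the optimal price of $e$ under $d$ costs at most $C\|d-e\|_\infty^2$ per period.

Offer a first price $P$, and let $\bar X_t$ be the average of the first $t$ observations. For $t\ge t_0=\lceil\log T\rceil$, put
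$$\epsilon_t=C\sqrt{(\log T)/t},\qquad\Phi_t=\{e\in\Phi:|e(P)-\bar X_t|\le\epsilon_t\}.$$
Let $\tau\le T$ be the first such $t$ at which $\Phi_t$ is empty or has uniform diameter at most $2\sqrt{t/T}$. Then switch to an optimal price of any member of $\Phi_\tau$, if there is one.

By (1), the true curve $d$ stays in $\Phi_t$ throughout with probability at least $1-2/T$. On this event $G$, regret is at most $C\tau$. Also, on $G$, each $t$ with $t_0\le t<\tau$ has a curve $e\in\Phi$ such that
$$\Delta_e:=\|e-d\|_\infty>\sqrt{t/T}\qquad\text{and}\qquad|e(P)-d(P)|\le2\epsilon_t.\tag{3}$$

Since $e-d$ is linear, $|\{p:|e(p)-d(p)|\le s\}|\le4s/\Delta_e$. For $P$ uniform on $[1,2]$, this gives
$$\mathbb E[\tau\mathbf 1_G]\le t_0+\sum_{e\ne d}\ \sum_{t_0\le t<T\Delta_e^2}\frac{8\epsilon_t}{\Delta_e}\le CK\sqrt{T\log T}.$$

By a union bound, there is also a fixed $P$ with $|e(P)-e'(P)|\ge\|e-e'\|_\infty/(4K^2)$ for all $e,e'\in\Phi$. For this $P$, (3) forces $t\le CK^2\sqrt{T\log T}$. □

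*Proof of the lower bounds.* The base curves $0.75-0.3p$ and $0.7-0.2p$ have optimal prices $5/4$ and $7/4$. Perturb each by $\rho(z+sp)$, where $|z|\le2$, $s\in\{0,1\}$ and $\rho\le\rho_0$. For small $\rho_0$, the perturbed curves lie in $\mathcal L$, and their optimal prices move by at most $1/20$. So for every first price $P$, one base is *far*: all its perturbed optimal prices are at least $1/5$ from $P$.

Fix $M\ge1$, and take $\rho^2=\min\{\rho_0^2,\,c_3M/\sqrt T\}$. Call two perturbations $d,e$ of the far base *twins* if their parameters are $(z,0)$ and $(z',1)$, with
$$z-z'\in[1,2]\qquad\text{and}\qquad|z-z'-P|\le1/M.$$
Their revenue derivatives differ by $\rho(2p+z'-z)$, which is at least $0.4\rho$ for $p\ge1.2$. Hence their optimal prices differ by at least $2\rho/3$.

Their means at $P$ differ by at most $\rho/M$. For $n=\lceil\rho^2T\rceil$ observations at $P$, the KL divergence is at most $Cn\rho^2/M^2\le C(c_3^2+\rho_0^2)$. With small constants, the total variation distance is at most $1/4$.

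Let $F$ be the event that the price changes by period $n$, to a price nearer the optimum of $d$ than that of $e$. Under $e$, regret on $F$ is at least $c\rho^2T$. Under $d$, the same holds on $F^c$: either $P$ is held for $n$ periods, or both prices are at least $\rho/3$ from the optimum. Since $\mathbb P_e(F)+\mathbb P_d(F^c)\ge3/4$, the twins' expected regrets sum to at least $c\min\{T,M\sqrt T\}$.

For a deterministic first price, let $N=\lfloor K/4\rfloor$. On both bases, use $z=1+i/N$ and $z'=-j/N^2$ for $0\le i,j<N$. These $4N$ curves contain twins for every $P$, with $M=N^2$.

For a random first price, let $N=\lfloor K/6\rfloor$. On both bases, use $z=i/N$ for $0\le i<N$ and $z'=-j/N$ for $1\le j\le2N$. For every $P$, these $6N$ curves contain $N$ disjoint pairs of twins, with $M=N$. Condition on $P$ and average over the curves. □

## 6. Conclusion

For uniformly analytic demand, each additional price change multiplies the number of hypotheses that a seller can handle by about $\sqrt T$. For polynomial revenue of degree at least $4m+4$, we found the regret exponents below this threshold at fixed confidence. For linear demand and one change, randomizing the first price roughly squares the number of hypotheses that can be handled.

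Two questions remain open below the threshold. One is the exact order of expected regret for $\mathcal F_D$, which depends on rare tangencies when $D$ is large. The other is the optimal rate for strongly concave revenue when $m\ge2$.

## Appendix A: Additional Proofs of the Results in Section 4

### A.1. Two Geometric Estimates

Identify a polynomial of degree at most $D$ with its coefficient vector in $\mathbb R^{D+1}$. For a half-open dyadic cube $U$ in this space, let $s_U$ be its side length and $h_U$ its center.

We use the following special case of Zahl (2025, Theorem 1.11 and Example 1.10).

**Theorem (Zahl).** *Fix $D\ge1$ and $R,\kappa>0$, and let $\delta$ be sufficiently small. Let $F$ be a finite set of polynomials of degree at most $D$ with $\|f\|\le R$. Suppose that each ball of radius $r\ge\delta$ in $C^D([0,1])$ contains at most $r/\delta$ members of $F$. Let $f^\delta$ be the $\delta$-neighborhood of the graph of $f$ over $[0,1]$. Then*
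$$\Big\|\sum_{f\in F}\mathbf 1_{f^\delta}\Big\|_{L^{1+1/D}(\mathbb R^2)}\le\delta^{-\kappa}(\delta\,\#F)^{D/(D+1)}.$$

We need it for measures.

**Lemma 4.** *Fix $D,R,\kappa$, and let $\delta$ be a sufficiently small power of two. Let $\nu$ be a measure on $\{\|h\|\le R\}$ with total mass $\bar\nu$. Suppose that $\nu(G)\le As_G$ for every dyadic cube $G$ with $s_G\ge\delta$. Then*
$$\int_0^1\!\!\int_{\mathbb R}\Big(\frac{\nu\{h:|h(x)-y|\le\delta\}}{\delta}\Big)^{1+1/D}dy\,dx\le C\delta^{-\kappa}A^{1/D}\bar\nu.$$

*Proof of Lemma 4.* Let $H$ be a large integer depending on $D$. Split $\nu$ into $H^{D+1}$ pieces according to the position of the $\delta$-cubes modulo $H$. It suffices to treat one piece. By homogeneity, assume that $A=1/H$.

List the $\delta$-cubes in depth-first order. This gives a map $\psi$ on $[0,\bar\nu)$ that sends Lebesgue measure to $\nu$, and under which each dyadic cube of side at least $\delta$ has an interval as its preimage. Draw $t$ uniformly from $[0,\delta)$, and let $F$ be the image of $(t+\delta\mathbb Z)\cap[0,\bar\nu)$.

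A cube $G$ receives at most $\lceil s_G/(H\delta)\rceil$ points. In particular, the points are distinct and $(H-1)\delta$-separated in the coefficient norm. The expected counting measure of $F$ is $\nu/\delta$.

The $C^D$ norm dominates the coefficient norm. So a ball of radius $r<(H-1)\delta/2$ contains at most one point, and a larger ball contains at most $2^{D+1}(4r/(H\delta)+1)\le r/\delta$ points. Apply Zahl's theorem with $\kappa/2$, raise it to the power $1+1/D$, and average over $t$ using Jensen's inequality. □

The classical Remez inequality gives, for a nonzero polynomial $\varphi$ of degree at most $D$,
$$|\{x\in[0,1]:|\varphi(x)|\le t\}|\le C(t/\|\varphi\|)^{1/D}.\tag{4}$$
It has the following standard consequence.

**Lemma 5.** *Let $\varphi$ have degree at most $D$ and oscillation $\omega>0$ on an interval $J$. For every Borel set $S$, we have $|\{x\in J:\varphi(x)\in S\}|\le C(|S|/\omega)^{1/D}|J|$.*

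*Proof of Lemma 5.* Rescale so that $J=[0,1]$ and $\omega=1$. The case $D=1$ is immediate. Otherwise, $\max_J|\varphi'|\ge1$, so (4) gives $|\{|\varphi'|\le t\}|\le Ct^{1/(D-1)}$. Since $\varphi$ is at most $D$-to-one, the rest of the preimage has measure at most $D|S|/t$. Take $t=|S|^{1-1/D}$. □

### A.2. Proof of Lemma 1

*Proof Idea of Lemma 1.* Where $\mu$ is diffuse, Lemma 4 shows that a typical bin has small mass. The rest of $\mu$ lies in small clusters, each made of much thinner subclusters. A distant curve crosses such a cluster quickly, and spends most of the crossing in the gaps between subclusters. A second use of Lemma 4 limits the number of clusters crossed at once.

*Proof of Lemma 1.* We may assume that $\delta$ is small. The triples $(x,f,g)$ and $(x,g,f)$ have the same law. In particular, $g$ has law $\mu$ and is independent of $x$. Set
$$N=\lceil2D/\varepsilon\rceil+1,\qquad\lambda=\delta^{-\varepsilon/D},\qquad\theta=\delta^{-\varepsilon/N},\qquad\kappa=\frac{\varepsilon}{8ND^2},$$
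and let $M_j=\theta^j\delta^{-\varepsilon}/\rho$ for $0\le j\le N$.

Let $\mathcal U_j$ consist of the maximal dyadic cubes $U$ with $s_U\ge\delta$ and $\mu(U)\ge M_js_U$. These cubes are disjoint, and
$$M_js_U\le\mu(U)<2M_js_U,\qquad s_U\le1/M_j\le\delta^\varepsilon\rho.\tag{5}$$
Each cube of $\mathcal U_{j+1}$ lies in a cube of $\mathcal U_j$. Call a polynomial *heavy* if it lies in a cube of $\mathcal U_N$, and *light* otherwise.

**Step 1: Light polynomials.** Let $\mu_L$ be the restriction of $\mu$ to light polynomials. Then $\mu_L(G)\le M_Ns_G$ for every dyadic cube with $s_G\ge\delta$. Apply Lemma 4, and split the $y$-integral into bins. This yields
$$\mathbb E\Big[\mathbf 1\{f\text{ light}\}\Big(\frac{\mu_L(Q)}{M_N\delta}\Big)^{1/D}\Big]\le C\delta^{-\kappa}.$$
By Markov's inequality, the probability that $f$ is light and $\mu_L(Q)>\delta^{-\varepsilon/2}M_N\delta$ is at most $C\delta^{\varepsilon/(2D)-\kappa}$.

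The threshold in the lemma equals $\delta^{-\varepsilon}M_N\delta$. Suppose that $\mu(Q)$ exceeds it, while $\mu_L(Q)\le\delta^{-\varepsilon/2}M_N\delta$. Given $x$ and such a bin, $f$ is light with probability at most $\delta^{\varepsilon/2}$. The same bounds hold for $g$. So it remains to bound the probability that $f$ and $g$ are both heavy and $\|f-g\|>\rho$.

**Step 2: Choosing a level.** For heavy $f$, let $s_j(f)$ be the side of its cube in $\mathcal U_j$. These sides are nonincreasing in $j$ and lie in $[\delta,1]$. Hence $s_{j+1}(f)<s_j(f)/\lambda$ for at most $D/\varepsilon$ indices $j$. Since $N>2D/\varepsilon$, there is an index $j<N$ at which neither $f$ nor $g$ has such a drop.

By symmetry, it suffices to bound, for each $j<N$, the probability of the event $E_j$ that $f,g$ are heavy and
$$\|f-g\|>\rho,\qquad s_j(f)\ge s_j(g),\qquad s_{j+1}(f)\ge s_j(f)/\lambda.$$
Recall that $|f(x)-g(x)|\le\delta$ always holds.

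**Step 3: One crossing.** Fix $j$ and a heavy $g$, with cube $W\in\mathcal U_j$. Put $L=D+2$ and $\varphi_U=g-h_U$. A *crossing* is a pair $(U,J)$ such that:

- $U\in\mathcal U_j$, $s_U\ge s_W$ and $\|\varphi_U\|\ge\rho/2$;
- $J$ is a component of $\{x\in[0,1]:|\varphi_U(x)|\le2Ls_U\}$ that contains a point where $|\varphi_U|\le Ls_U$.

By (4) and (5), $|J|\le C/\lambda<1$. So $|\varphi_U|=2Ls_U$ at an endpoint of $J$, and $\varphi_U$ has oscillation at least $Ls_U$ on $J$. Choose a point $x_J\in J$ for each crossing.

Suppose that $E_j$ occurs. Let $U\in\mathcal U_j$ and $U'\in\mathcal U_{j+1}$ be the cubes containing $f$. Then $\|\varphi_U\|\ge\rho/2$ and $|\varphi_U(x)|\le\delta+(D+1)s_U/2\le Ls_U$. Thus $x\in J$ for some crossing $(U,J)$. Write
$$\varphi_U(x)=(g-f)(x)+(f-h_{U'})(x)+(h_{U'}-h_U)(x).$$
The first two terms are at most $Cs_{U'}$ in absolute value. The third varies over $J$ by at most $Cs_U|J|\le Cs_U/\lambda\le Cs_{U'}$. So $\varphi_U(x)$ lies within $Cs_{U'}$ of $(h_{U'}-h_U)(x_J)$.

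Let $S$ be the union of these intervals over all $U'\in\mathcal U_{j+1}$ inside $U$. This set depends only on the crossing. By (5),
$$|S|\le C\sum_{U'\subset U}s_{U'}\le C\mu(U)/M_{j+1}\le Cs_U/\theta.$$
By Lemma 5, the set $J^*=\{x\in J:\varphi_U(x)\in S\}$ satisfies
$$|J^*|\le C\theta^{-1/D}|J|.\tag{6}$$
We have shown that $E_j$ forces $x$ into the union $B_g$ of the sets $J^*$ over all crossings. This union does not depend on $f$.

**Step 4: Overlap of crossings.** Let $n_g(x)$ count the crossings with $x\in J$, and put
$$n(x,y)=\#\{U\in\mathcal U_j:|y-h_U(x)|\le3Ls_U\}.$$
If $|y-h_W(x)|\le s_W$, then $|y-g(x)|\le Ls_W$. Since crossings have $s_U\ge s_W$, it follows that $n_g(x)\le n(x,y)$. Averaging over these $y$ and using (5), we obtain
$$\sum_{g\text{ heavy}}\mu(\{g\})\int_0^1n_g^{1/D}\,dx\le\sum_{W\in\mathcal U_j}\frac{\mu(W)}{2s_W}\iint_{|y-h_W(x)|\le s_W}n^{1/D}\le M_j\iint n^{1+1/D}.\tag{7}$$

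Let $\nu$ be the sum, over $U\in\mathcal U_j$, of length measure on the segment of polynomials $\{h_U+t:|t|\le4Ls_U\}$. Its support is bounded by a constant, its total mass is at most $8L/M_j$, and
$$\nu\{h:|h(x)-y|\le\delta\}\ge2\delta\,n(x,y).$$

We check the hypothesis of Lemma 4 for a dyadic cube $G$ with $s_G\ge\delta$. Consider the cubes $U$ whose segments meet $G$.

- Those with $s_U<s_G$ lie in $O(1)$ dyadic cubes $G'$ of side $s_G$. Each such $G'$ strictly contains a maximal cube, so $\mu(G')<M_js_G$. Hence $\sum_{U\subset G'}s_U\le s_G$, and their total contribution is at most $Cs_G$.
- At each dyadic scale $s_U\ge s_G$, there are $O(1)$ such cubes. Each contributes at most $s_G$.

Thus $\nu(G)\le C\log(1/\delta)\,s_G$. By Lemma 4, the right side of (7) is at most $C\delta^{-2\kappa}$.

**Step 5: Summing over crossings.** Let $\Lambda=\theta^{1/(2D)}$ and $\Omega_g=\{x:n_g(x)>\Lambda\}$. A finite family of intervals has a subfamily with the same union and overlap at most two. So the intervals $J$ with $|J\cap\Omega_g|>|J|/2$ cover a set of measure at most $4|\Omega_g|$.

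The other crossings have total length at most $2\int_{[0,1]\setminus\Omega_g}n_g\le2\Lambda$. By (6),
$$|B_g|\le4|\Omega_g|+C\Lambda\theta^{-1/D}.$$
Since $x$ and $g$ are independent, Step 4 and Markov's inequality give
$$\mathbb P(E_j)\le\sum_{g\text{ heavy}}\mu(\{g\})\,|B_g|\le C\delta^{-2\kappa}\theta^{-1/(2D^2)}+C\theta^{-1/(2D)}\le C\delta^{2\kappa}.$$
Summing over $j$ and adding the bounds of Step 1 completes the proof. □

### A.3. Proof of Theorem 3(ii)

Let $(Z,S)$ be uniform on $[-1,1]^m\times[-1,1]^2$, and set
$$r(p)=\tfrac12-\tfrac1{20}(p-\tfrac32)^2+\rho\,g(p),\qquad g=h_Z+u_S,\qquad u_S(p)=S_1p^m+S_2p^{m+1}.$$
Take $\rho$ to be a small constant. Then every such curve is tame, has an interior maximum, and satisfies $-1/5\le r''\le-1/20$. Its demand curve lies in $\mathcal F_{m+1}\cap\mathcal A$, and
$$r^*-r(p)\ge\tfrac52\,r'(p)^2.\tag{8}$$
As before, view a policy as a query rule for $g$.

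**Step 1: Every price misses the optimum.** For $0\le j\le m$, let $\omega_j(p)=\prod_{i\le j}(p-p_i)$. Write $g$ as its interpolant at $p_1,\dots,p_j$ plus $\omega_jg_j$. Here $g_j$ ranges over polynomials of degree at most $m+1-j$, which include all linear functions. The division argument of Lemma 3 shows that $(y_1,\dots,y_j,g_j)$ has a bounded density on a bounded set, uniformly in the rule.

Given $y_1,\dots,y_j$, the number $r'(p_{j+1})$ is affine in $g_j$. Adding $t(p-p_{j+1})$ to $g_j$ changes it by $t\rho\,\omega_j(p_{j+1})$. Hence, for all $a,s>0$,
$$\mathbb P\big(|\omega_j(p_{j+1})|\ge a,\ |r'(p_{j+1})|<s\big)\le Cs/a.\tag{9}$$

Set $\gamma_0=1$ and $\gamma_{j+1}=c_4\gamma_j^m$, with $c_4\le1/2$. Suppose that $|r'(p_i)|\ge\gamma_j$ for all $i\le j$. If $p_{j+1}$ is within $\gamma_j$ of an earlier point, then $|r'(p_{j+1})|\ge4\gamma_j/5\ge\gamma_{j+1}$. Otherwise $|\omega_j(p_{j+1})|\ge\gamma_j^m$, and (9) bounds the probability of failure by $Cc_4$. For small $c_4$, all $m+1$ points therefore satisfy $|r'|\ge\gamma_*:=\gamma_{m+1}$ with probability at least $7/8$.

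**Step 2: Rounding $S$.** Round $S$ to a point $S'$ of a finite grid, with error at most a small constant $\tau$. Divided differences of $p^m$ and $p^{m+1}$ on $[1,2]$ are bounded. So every interpolant of $u_S-u_{S'}$ at $m$ points has norm at most $C\tau$.

By Lemma 3, conditionally on $S$, the laws of $y$ under $u_S$ and $u_{S'}$ are within $C\tau$ in total variation. The two functions $g$ that produce a given $y$ differ by $u_S-u_{S'}$ minus its interpolant, so their derivatives differ by at most $C\tau$. For small $\tau$, under $(Z,S')$, all offered prices thus satisfy $|r'|\ge\gamma_*/2$ with probability at least $3/4$. This remains true after averaging over the fixed randomness.

**Step 3: Rounding $Z$.** Round $Z$ to a grid of mesh $c_5/\sqrt T$. The KL divergence between the histories before and after rounding is at most $Cc_5^2$. For small $c_5$, probabilities change by at most $1/4$, and $r'$ changes by at most $\gamma_*/4$.

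The resulting prior has at most $CT^{m/2}$ atoms, and it does not depend on the policy. With probability at least $1/2$, every offered price satisfies $|r'|\ge\gamma_*/4$. By (8), expected regret under this prior is at least $cT$. □

## References

Alberti, G. S., Poletti, D., Sanna, S., and Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

Barański, K., Gutman, Y., and Śpiewak, A. (2023). Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918.

Besbes, O. and Zeevi, A. (2009). Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Operations Research*, 57(6):1407–1420.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980.

Chen, B., Chao, X., and Wang, Y. (2020). Data-based dynamic pricing and inventory control with censored demand and limited price changes. *Operations Research*, 68(5):1445–1456.

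Cheung, W. C., Simchi-Levi, D., and Wang, H. (2017). Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 65(6):1722–1731.

Gan, S., Guo, S., and Wang, H. (2022). A restricted projection problem for fractal sets in $\mathbb R^n$. arXiv:2211.09508.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586.

Hunt, B. R. and Kaloshin, V. Y. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12(5):1263–1275.

Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9(2):185–202.

Simchi-Levi, D. and Xu, Y. (2023). Phase transitions in bandits with switching constraints. *Management Science*, 69(12). arXiv:1905.10825.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12(6):553–583.

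Zahl, J. (2025). On maximal functions associated to families of curves in the plane. arXiv:2307.05894, version of January 2025.
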